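# Tipping and Coexistence in Sequences of Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Correlated Repeated Unions (CRU) model of Benson, Kumar, and Tomkins, each set in a sequence is assembled from partial copies of earlier sets, chosen according to recency weights $w_1,w_2,\ldots$. Their main theorem states that a sequence of pairs with summable weights almost surely *tips*, that is, eventually repeats one pair forever. We show that this statement is false, and we replace it with a criterion that applies to every fixed set size.

Let $M(n)=\sum_i\min(i,n)\,w_i$. If $\liminf M(n)/\log n=0$, then tipping is almost surely reached, with an explicit tail bound on the tipping time. This condition is exact in the following sense. Suppose that sets have at least two elements, copying is partial, the history contains two different sets, and the weights are summable, nonincreasing, and mildly regular. If the limit inferior is positive and the weights are stretched in time by a large factor, then with probability close to one the process never tips. Instead, every set of the given size over the initial elements recurs with positive lower frequency. The same happens, without stretching, for $w_i=i^{-s}$ when $s>1$ is close to 1.

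## 1 INTRODUCTION

Models of repeat behavior generate a person's next action by copying from that person's past. Copying reinforces whatever is already common, so a basic question about any such model is whether variety survives in the long run. When the actions are sets, such as the recipients of an email or the authors of a paper, the question is whether the model keeps forming different groups or settles on one.

Benson, Kumar, and Tomkins [3] studied this question for their CRU model, in the case where all sets are pairs and no new elements arrive. Their Theorem 5.3 states that the process tips with probability 1 whenever the recency weights have a finite sum. The argument bounds from below the probability that a given time is a tipping point. That bound is positive, but it decays as the history grows, so it gives tipping only with positive probability. We find that the gap cannot be closed: there are summable, decreasing weights for which tipping is as unlikely as we please.

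Our goal is to find the correct condition. It involves the truncated first moment $M(n)=\sum_i\min(i,n)w_i$, which measures the total weight that $n$ consecutive sets receive from all later steps.

We first prove that tipping is almost sure whenever $\liminf M(n)/\log n$ lies below an explicit positive constant (Theorem 3.2). This holds for every fixed set size $k$ and every correlation probability $0<p\le1$, and it does not require monotone weights. It covers all weights with a finite first moment and all weights with $w_i=o(i^{-2})$.

We then prove a converse for $k\ge2$ and $0<p<1$. Stretch the weights by repeating each one $L$ times, which changes the time scale of the memory but preserves summability. For nonincreasing summable weights satisfying a regularity condition, and any history with two different sets, exactly one of the following holds (Theorem 5.1).

* $\liminf M(n)/\log n=0$, and the process tips almost surely for every $L$.
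* $\liminf M(n)/\log n>0$, and, with probability tending to 1 as $L\to\infty$, every $k$-subset of the initial elements has positive lower frequency.

Thus the boundary lies at inverse-square decay, whereas summability would place it at $1/i$. For a concrete counterexample to [3, Theorem 5.3], take the history $\{a,b\},\{b,c\}$, any $0<p<1$, and $w_i=\lceil i/L\rceil^{-2}$ with $L$ large. Plain power laws with exponent slightly above 1 are also counterexamples (Corollary 5.2).

The converse rests on an effect that is specific to sets. Drawing an element twice fills only one slot, so the model must draw again, and the extra draws favor rare elements. A rare element therefore tends to multiply. It still disappears from the recent past now and then, but a long enough memory brings it back.

## 2 THE MODEL

### 2.1 Formal description

Fix a set size $k\ge1$, a correlation probability $0<p\le1$, and weights $w_i\ge0$ with $w_1>0$ and $W=\sum_iw_i<\infty$. Write
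$$W_n=\sum_{i\le n}w_i,\qquad q_i=w_i/W,\qquad Q_n=W_n/W.$$
The process starts from a fixed history $S_1,\ldots,S_h$ of sets of size $k$. Let $U$ be their union and let $N=|U|$.

For $n\ge h$, the set $S_{n+1}$ is built in *rounds*, starting from the empty set. A round picks the *prototype* $S_{n+1-i}$ with probability $w_i/W_n$, for $1\le i\le n$, and keeps each of its elements independently with probability $p$. The kept elements are inserted in uniformly random order. Construction stops as soon as the set has $k$ elements. This is Algorithm 1 of [3] with constant size and no novel elements. We write $\mathcal F_n$ for the information available at time $n$.

The *tipping time* is $\tau=\inf\{n\ge h: S_t=S_n\text{ for all }t\ge n\}$, and the process *tips* if $\tau<\infty$. We say that there is *coexistence* if
$$\liminf_{n\to\infty}\tfrac1n\,|\{t\le n:S_t=S\}|>0\quad\text{for every }S\subseteq U\text{ with }|S|=k.$$
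When $N>k$, coexistence rules out tipping.

### 2.2 Recency weights

Define
$$m(n)=\sum_{i\le n}i\,w_i,\qquad M(n)=\sum_{i\ge1}\min(i,n)\,w_i=m(n)+n(W-W_n)=\sum_{j=0}^{n-1}(W-W_j).$$
We call nonincreasing weights *regular* if $M(n)=O(m(n))$. This holds if $w_i=O(i^{-2})$. It also holds if $i^sw_i$ is eventually nonincreasing for some $s>1$, because then $n(W-W_n)\le n^2w_n/(s-1)\le 2m(n)/(s-1)$ for large $n$.

For an integer $L\ge1$, the *stretched* weights are $w^{(L)}_i=w_{\lceil i/L\rceil}$.

## 3 ALMOST SURE TIPPING

We begin with the probability of extending a run of identical sets. Order $U$, so that the elements of each prototype occupy positions $1,\ldots,k$. In an infinite sequence of independent rounds, call a round *nonempty* if it keeps some position. Let $G$ be the number of nonempty rounds needed for every position to be kept at least once, and put $\lambda=\mathbb E\,G$.

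Comparison with the coupon collector gives $\lambda\le k(1+\frac12+\cdots+\frac1k)$. We have $\lambda=1$ if $k=1$ or $p=1$. For pairs, $\lambda=1+\frac{2(1-p)}{2-p}(2-p)=3-2p$.

**Lemma 3.1.** *If $n\ge h$ and the last $r\ge 1$ of the sets $S_1,\ldots,S_n$ are equal, then $\Pr(S_{n+1}=S_n\mid\mathcal F_n)\ge(Q_r/Q_n)^\lambda$.*

*Proof.* It suffices that the first $G$ nonempty rounds all pick one of the last $r$ sets. The kept positions are independent of the prototypes, so this has probability $\mathbb E\,(Q_r/Q_n)^G$. Apply Jensen's inequality. $\square$

To pass from one run to the whole sequence, we account for all attempts to tip at once, using a renewal identity.

**Theorem 3.2.** *Let $k\ge1$, $0<p\le1$, and $\pi_n=\prod_{j=1}^{n-1}Q_j^\lambda$. For any summable weights with $w_1>0$ and every $t\ge h$,*
$$\Pr(\tau>t)\le\frac{\pi_1+\cdots+\pi_{h-1}}{\pi_1+\cdots+\pi_t}. \tag{1}$$
*Hence tipping has positive probability, and it has probability 1 if $\sum_n\pi_n=\infty$. In particular, it has probability 1 if*
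$$\liminf_{n\to\infty}\frac{M(n)}{\log n}<\frac W\lambda. \tag{2}$$

*Proof.* We maintain a counter $r_n$ such that the last $r_n$ sets at time $n$ are equal. Put $r_h=1$. By Lemma 3.1, with the help of an auxiliary coin, we can choose a subevent of $\{S_{n+1}=S_n\}$ whose conditional probability is exactly $(Q_{r_n}/Q_n)^\lambda$. Set $r_{n+1}=r_n+1$ on this subevent and $r_{n+1}=1$ otherwise. Call $s$ a *reset* if $r_s=1$.

Given a reset at $s$, the probability of no reset in $(s,n]$ is
$$\prod_{j=s}^{n-1}\Big(\frac{Q_{j-s+1}}{Q_j}\Big)^\lambda=\frac{\pi_s\,\pi_{n-s+1}}{\pi_n}.$$
Since $Q_j\to1$, this tends to $\pi_s$ as $n\to\infty$. Thus $g_s=\Pr(r_s=1)\,\pi_s$ is the probability that $s$ is the final reset, and $\Pr(\tau\le t)\ge\sum_{s=h}^tg_s$.

Splitting according to the last reset up to time $n$, and multiplying by $\pi_n$, gives
$$\pi_n=\sum_{s=h}^n g_s\,\pi_{n-s+1}\qquad(n\ge h).$$
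Summing over $h\le n\le t$ yields
$$\sum_{n=h}^t\pi_n\le\Pr(\tau\le t)\sum_{j=1}^t\pi_j,$$
which is (1).

Finally, $-\log Q_j\le(W-W_j)/W_j$. For each fixed $0<W'<W$, it follows that $-\log\pi_n\le\lambda M(n)/W'+O(1)$. Under (2), there is therefore $c<1$ such that $\pi_n\ge n^{-c}$ for infinitely many $n$. As $\pi_1+\cdots+\pi_n\ge n\pi_n$, the series diverges. $\square$

Condition (2) holds whenever $\limsup i^2w_i<W/\lambda$. For example, the weights $w_i=i^{-2}$ give almost sure tipping for single items, and also for pairs when $p\ge0.68$.

## 4 COEXISTENCE UNDER LONG MEMORY

Throughout this section, $k\ge2$, $0<p<1$, and the weights are nonincreasing. Define the positive constants
$$\kappa=\frac kN\,p^2(1-p)^{k-1}(1-p^{k-1}),\qquad\gamma=(1+\kappa)^{1/4},\qquad\phi=\gamma-1,\qquad\theta=\frac{1-e^{-\phi/2}}{2k+2}.$$
They do not depend on the weights, and $1<\gamma<2$. Fix an element $a\in U$, and say that $a$ *occurs* at time $n$ if $a\in S_n$.

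We show that $a$ multiplies when it is rare, and then that it recovers from long absences. Applying this to all elements together gives coexistence.

### 4.1 Rare elements multiply

**Lemma 4.1.** *Let $n>h$, and let $x$ be the probability, given $\mathcal F_{n-1}$, that a prototype for $S_n$ contains $a$. Then*
$$\Pr(a\in S_n\mid\mathcal F_{n-1})\ge\frac{(1+\kappa)\,x}{1+kx}.$$

*Proof.* Condition on $\mathcal F_{n-1}$. Suppose that a round starts with $r\ge1$ free slots and that its prototype has $b$ elements not yet inserted. Then $1\le b\le k$, and each of these elements is inserted with probability
$$g(b,r)=p\;\mathbb E\min\Big(1,\frac r{1+\mathrm{Bin}(b-1,p)}\Big).$$
This is at most $p$ and is nonincreasing in $b$. The expected number of insertions is $b\,g(b,r)=\mathbb E\min(\mathrm{Bin}(b,p),r)$, which is nondecreasing in $b$ and hence at most $k\,g(k,r)$. Let $\Gamma$ be the sum of $g(k,r)$ over all rounds performed.

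Consider the event that the first round keeps exactly one element and the second prototype contains that element. On this event the second round has $b=r=k-1$, so its expected number of insertions falls short of $k\,g(k,r)$ by
$$(kp-p^k)-(k-1)p=p-p^k.$$
Let $x_e$ be the probability that a prototype contains $e$. Since $\sum_{e\in U}x_e=k$, the event has probability
$$p(1-p)^{k-1}\sum_ex_e^2\ge p(1-p)^{k-1}k^2/N.$$
There are exactly $k$ insertions in total. Therefore $k\le k\,\mathbb E\Gamma-k\kappa$, that is, $\mathbb E\Gamma\ge1+\kappa$.

Now let $y=\Pr(a\in S_n)$. Each round fills a slot with probability at least $p$, so once $a$ is inserted the expected number of further rounds is at most $k/p$. The rounds that start with $a$ present thus contribute at most $ky$ to $\mathbb E\Gamma$. Every other round inserts $a$ with conditional probability at least $x\,g(k,r)$. Hence $y\ge x(1+\kappa-ky)$, which rearranges to the claim. $\square$

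The bound in Lemma 4.1 is increasing in $x$ and is at least $x/(k+1)$. We will use it together with
$$x\ge\sum_{s<n:\ a\in S_s}q_{n-s}. \tag{3}$$

For the next two lemmas, let $\ell,K,T$ be positive integers satisfying
$$Q_\ell\ge1/\gamma,\qquad kQ_{2K}\le\phi,\qquad2K\le\gamma^{T-1}. \tag{4}$$
One may think of $\ell$ as the length of a generation and of $T$ as the number of generations needed to reach $K$ occurrences.

**Lemma 4.2.** *Assume (4). Let $n\ge h$, and let $\mathcal O$ be an $\mathcal F_n$-measurable set of at most $K$ times $s\le n$ at which $a$ occurs. Put $H=\sum_{s\in\mathcal O}\sum_{j=1}^\ell q_{n+j-s}$. Given $\mathcal F_n$, the probability that $a$ occurs fewer than $K$ times in $(n,n+T\ell]$ is at most $\exp(-\phi(\gamma H-\frac12))$.*

*Proof.* For $1\le j\le T\ell$, let $Y_j$ indicate that $a\in S_{n+j}$, and put
$$\rho_j=\Pr(Y_j=1\mid\mathcal F_{n+j-1}),\qquad\phi_j=\phi\,\gamma^{-j/\ell}.$$
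Since $1-e^{-\phi_j}\ge\phi_j/(1+\phi_j)\ge\phi_j/\gamma$, we have $\mathbb E[e^{-\phi_jY_j}\mid\mathcal F_{n+j-1}]\le e^{-\phi_j\rho_j/\gamma}$. Consequently,
$$\Lambda=\sum_{j=1}^{T\ell}\phi_j(\rho_j/\gamma-Y_j)\quad\text{satisfies}\quad\mathbb E[e^\Lambda\mid\mathcal F_n]\le1.$$

Suppose that $\sum_jY_j<K$, and define
$$y_j=\sum_{s\in\mathcal O}q_{n+j-s}+\sum_{1\le i<j}Y_iq_{j-i}.$$
This sum involves at most $2K$ distinct lags, so $y_j\le Q_{2K}$ and $1+ky_j\le\gamma$. Lemma 4.1 and (3) give $\rho_j\ge\gamma^3y_j$.

The coefficients $\phi_j$ lose a factor of $\gamma$ over $\ell$ steps, and $Q_\ell\ge1/\gamma$. Therefore
$$\sum_j\phi_j\rho_j/\gamma\ \ge\ \gamma^2\sum_j\phi_jy_j\ \ge\ \gamma\phi H+\sum_{i\le(T-1)\ell}\phi_iY_i.$$
The remaining terms $\phi_iY_i$ sum to at most $K\phi\gamma^{1-T}\le\phi/2$. Thus $\Lambda\ge\phi(\gamma H-\frac12)$ on the event in question, and Markov's inequality finishes the proof. $\square$

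Fix a time $n_0\ge h$, and divide the later times into blocks of length $B=(T+1)\ell$. Block $t\ge1$ is the interval $(n_0+(t-1)B,\ n_0+tB]$. Let $Z_t$ indicate that $a$ occurs at least $K$ times in block $t$, and put
$$\mathcal G_t=\mathcal F_{n_0+tB},\qquad I_d=K\ell\,q_{(d+1)B}.$$

**Lemma 4.3.** *Assume (4). For $t\ge2$,*
$$\Pr(Z_t=1\mid\mathcal G_{t-1})\ge\theta\min\Big(1,\sum_{s<t}I_{t-s}Z_s\Big).$$
*Moreover, $\Pr(Z_t=0\mid\mathcal G_{t-1})\le\exp(-\phi(I_1-\frac12))$ on the event $Z_{t-1}=1$.*

*Proof.* Let $u=\sum_{s<t}I_{t-s}Z_s$. By (3), we have $x\ge u/\ell$ at every time in block $t$. So $a$ occurs in the first $\ell$ steps of the block with probability at least
$$1-e^{-u/(k+1)}\ge\frac{\min(1,u)}{2k+2}.$$
Apply Lemma 4.2 at the first such occurrence $n$, with $\mathcal O=\{n\}$ and $H=Q_\ell\ge1/\gamma$. It gives $Z_t=1$ with conditional probability at least $1-e^{-\phi/2}$, which proves the first claim.

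For the second claim, apply Lemma 4.2 at the end of block $t-1$, with $K$ occurrences from that block. Then $H\ge K\ell q_{2B}=I_1$. $\square$

### 4.2 Recovery from gaps

The next lemma concerns general binary sequences. Its proof follows a walk that rises at ones and falls at zeros. Each new low during a fall offers another chance to restart the walk, and a restart only has to regain the lost height. This permits an induction on height.

**Lemma 4.4.** *Let $A\ge1$ be an integer, and let $J_1\ge J_2\ge\cdots\ge0$ satisfy $\sum_iJ_i\le1$. Let $(Z_t)_{t\ge1}$ be a binary sequence adapted to a filtration $(\mathcal G_t)$. Suppose that, for $t\ge2$,*
$$\Pr(Z_t=1\mid\mathcal G_{t-1})\ge\sum_{s<t}J_{t-s}Z_s,\qquad\Pr(Z_t=0\mid\mathcal G_{t-1})\le\varepsilon\ \text{ on }\{Z_{t-1}=1\}.$$
*Put*
$$\eta_d=2\varepsilon\exp\Big(-\frac1{4A}\sum_{i\le d}iJ_i\Big),\qquad\eta=\sum_{d\ge1}\eta_d,$$
*and assume $\eta\le\frac12$. Then, on $\{Z_1=1\}$, the following has probability at least $1-\eta$ given $\mathcal G_1$: for every $t$, fewer than $t/(A+1)$ of $Z_1,\ldots,Z_t$ are zero.*

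*Proof.* If $Z_s=1$, define the *walk started at $s$* by
$$D_t=\sum_{u=s}^t\big(Z_u-A(1-Z_u)\big)\qquad(t\ge s).$$
Thus $D_s=1$, and the steps are $+1$ and $-A$. The walk is *ruined* when it becomes nonpositive. We prove the following claim by induction on $d$, simultaneously for all $s$.

> On $\{Z_s=1\}$, given $\mathcal G_s$, the walk started at $s$ is ruined before reaching $d$ with probability at most $\eta_1+\cdots+\eta_{d-1}$.

The case $d=1$ is trivial. Assume the claim for all heights up to $d$. Condition on the past up to the first time $\sigma$ at which the walk reaches $d$, and suppose that it has not been ruined. It suffices to show that ruin before reaching $d+1$ now has probability at most $\eta_d$.

Let $t_1<t_2<\cdots$ be the times after $\sigma$, and before the walk reaches $d+1$, at which it is strictly below all its earlier values from time $\sigma$ on. Then $D_{t_j}\ge d-jA$, so ruin requires that $t_{\lceil d/A\rceil}$ exist. The time $t_1$ exists only if $Z_{\sigma+1}=0$. Since $Z_\sigma=1$, this has probability at most $\varepsilon$.

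Suppose that $t=t_j$ exists, where $1\le j<d/A$. For $i\le d$, let $\nu_i$ count the ones among $Z_{t-i+1},\ldots,Z_t$. We have $t-i\ge s$, because $t>\sigma\ge s+d-1$, and we have $D_{t-i}\le d$. Hence
$$(A+1)\nu_i-Ai=D_t-D_{t-i}\ge-jA,$$
which gives $\nu_i\ge\frac12\max(i-j,0)$. As $J$ is nonincreasing, summation by parts yields
$$\Pr(Z_{t+1}=1\mid\mathcal G_t)\ge\sum_{i=1}^dJ_iZ_{t+1-i}\ge\frac12\sum_{i=j+1}^dJ_i.$$

If $Z_{t+1}=1$, then $t_{j+1}$ can exist only if the walk started at $t+1$ is ruined before reaching $d+1-D_t$. This height is at most $d$, since $D_t\ge d-jA\ge1$. By induction, such a ruin has conditional probability at most $\eta\le\frac12$. Therefore
$$\Pr(t_{j+1}\text{ exists}\mid\mathcal G_{t_j})\le1-\frac14\sum_{i=j+1}^dJ_i.$$

Multiplying these bounds, ruin before reaching $d+1$ has probability at most
$$\varepsilon\exp\Big(-\frac14\sum_{1\le j<d/A}\ \sum_{i=j+1}^dJ_i\Big).$$
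Each $J_i$ with $i\le d$ appears in the double sum for every integer $1\le j<i/A$, hence at least $i/A-1$ times. Since $\sum_iJ_i\le1$ and $e^{1/4}<2$, the last display is at most $\eta_d$. This proves the claim.

Letting $d\to\infty$, the walk started at 1 stays positive forever with probability at least $1-\eta$. Finally, $D_t>0$ says exactly that fewer than $t/(A+1)$ of the first $t$ terms are zero. $\square$

### 4.3 Every set recurs

Call a positive nonincreasing sequence $v$ a *profile* if there are constants $c,C>0$ and $0<\alpha<1$ such that, for all $n\ge1$,
$$V(n):=\sum_{i\le n}iv_i\ge c\log n,\qquad\sum_{i\ge1}\min(i,n)\,v_i\le Cn^{1-\alpha}. \tag{5}$$
Any positive multiple of $i^{-2}$ is a profile. We now show that coexistence is likely when the weights are spread out and their tail, suitably rescaled, dominates a profile.

**Theorem 4.5.** *Fix $k\ge2$, $0<p<1$, a history, a profile $v$, and $\delta>0$. There is an integer $K_0$ with the following property. Let $w$ be nonincreasing and summable, and suppose that some integers $K\ge K_0$ and $\ell\ge1$ satisfy*
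$$Q_{2K}\le1/K_0,\qquad Q_\ell\ge1/\gamma,\qquad\ell\,q_{i\ell}\ge v_i/\sqrt K\ \text{ for all }i\ge1. \tag{6}$$
*Then coexistence has probability at least $1-\delta$.*

*Proof.* Implied constants depend only on $k$, $p$, the history, and $v$. Put
$$T=1+\lceil\log_\gamma(2K)\rceil,\qquad b=T+1=\Theta(\log K).$$
Then (4) holds for $K_0\ge k/\phi$. The block length is $B=b\ell$, and (6) gives $I_d\ge\sqrt K\,v_{(d+1)b}$.

*Step 1: the first block.* Take $K_0\ge\max(h,8)$, and let $n_0$ be the last index with $Q_{n_0}\le\frac14$. Since $q_1\le Q_h\le1/K_0$, we have $n_0\ge h$ and $Q_{n_0}\ge\frac18$.

The element $a$ appears in the history. So for $n\ge h$, a prototype for $S_{n+1}$ contains $a$ with probability at least
$$w_n/W_n\ge w_{n+1}/W_n\ge\log(Q_{n+1}/Q_n).$$
Let $\nu$ count the occurrences of $a$ in $(h,n_0]$. Lemma 4.1 and $1-e^{-1}>\frac12$ give
$$\mathbb E\,e^{-\nu}\le(Q_h/Q_{n_0})^{1/(2k+2)}\le(8/K_0)^{1/(2k+2)}.$$
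When we apply Lemma 4.2 at time $n_0$, each occurrence placed in $\mathcal O$ contributes at least $Q_\ell-Q_{n_0}\ge\frac14$ to $H$. For any positive integer $r\le K_0$, it follows that
$$\Pr(Z_1=0)\le e^r(8/K_0)^{1/(2k+2)}+e^{-\phi(r/4-1/2)}.$$
Choosing first $r$ and then $K_0$ large makes this at most $\delta/(2N)$.

*Step 2: the long-range bound.* We will apply Lemma 4.4 with $A=N$. Set
$$\beta=16N/c,\qquad i_0=\lceil(\beta bC/\theta)^{1/\alpha}\rceil,\qquad J_i=\beta b^2\,v_{(i+i_0)b}.$$
The sequence $J$ is nonincreasing. By monotonicity of $v$ and (5),
$$\sum_iJ_i\le\beta b\sum_{j>i_0b}v_j\le\beta bC\,i_0^{-\alpha}\le\theta<1.$$
For large $K$ we have $\beta b^2\le\theta\sqrt K$, and so $J_i\le\theta I_i$ for all $i$. These two bounds and Lemma 4.3 give the first hypothesis of Lemma 4.4.

For each integer $u\ge1$, monotonicity gives $V((u+1)b)-V(ub)\le2ub^2v_{ub}$. Summing over $i_0<u\le i_0+d$, we obtain
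$$\begin{aligned}\sum_{i\le d}iJ_i&\ge\sum_{i\le d}(i+i_0)J_i-i_0\\&\ge\frac\beta2\big(V(d)-V((i_0+1)b)\big)-i_0\\&\ge8N\log d-b^{O(1)}.\end{aligned}$$
The quantity $\eta$ in Lemma 4.4 therefore satisfies
$$\eta\le2\varepsilon\exp(b^{O(1)})\sum_{d\ge1}d^{-2}. \tag{7}$$

*Step 3: consecutive blocks.* We need a lower bound on $v_{2b}$. Given $i$, let $n=\lceil\exp((V(i)+1)/c)\rceil$. By (5), $V(n)\ge V(i)+1$. Thus $n>i$ and
$$1\le V(n)-V(i)\le n^2v_i.$$
Since $V(i)\le Ci^{1-\alpha}$, we get $v_i\ge\exp(-O(i^{1-\alpha}))$. As $b=\Theta(\log K)$, this implies
$$I_1\ge\sqrt K\,v_{2b}\ge K^{1/2-o(1)}.$$
By Lemma 4.3, the second hypothesis of Lemma 4.4 holds with $\varepsilon=\exp(-K^{1/3})$ once $K$ is large. Then (7) tends to zero as $K\to\infty$. Choose $K_0$ large enough that $\eta\le\min(\frac12,\frac\delta{2N})$ for all $K\ge K_0$.

*Step 4: from elements to sets.* Call a block *full* if every element of $U$ occurs in it. Apply Step 1 and Lemma 4.4 to each element, and take a union bound. With probability at least $1-\delta$, for every $t$, each element is absent from fewer than $t/(N+1)$ of the first $t$ blocks. On this event, more than $t/(N+1)$ of the first $t$ blocks are full.

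Fix $S\subseteq U$ of size $k$. Immediately after a full block, the next set equals $S$ with conditional probability at least
$$\xi=\big(q_B\,p(1-p)^{k-1}\big)^k>0.$$
Indeed, it suffices that, for $j=1,\ldots,k$, round $j$ picks a prototype containing the $j$th element of $S$ and keeps only that element. By the strong law for bounded martingale differences, the lower frequency of $S$ is at least $\xi/((N+1)B)$ almost surely on the event above. There are finitely many choices of $S$, so the theorem follows. $\square$

## 5 THE TIPPING CRITERION

The two preceding sections combine to give our main result.

**Theorem 5.1.** *Let $k\ge2$ and $0<p<1$, and fix a history with $N>k$. Let $w$ be nonincreasing, summable, and regular, and run the process with weights $w^{(L)}$.*

*(a) If $\liminf M(n)/\log n=0$, then the process tips almost surely for every $L$.*

*(b) If $\liminf M(n)/\log n>0$, then the probability of coexistence tends to 1 as $L\to\infty$. In particular, the probability of tipping tends to 0.*

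*Regularity is not needed for (a), and it is not needed for (b) when $\liminf i^2w_i>0$.*

*Proof.* A superscript $(L)$ marks quantities computed from $w^{(L)}$. Grouping equal weights gives
$$M^{(L)}(n)\le\sum_jL\min(jL,n)\,w_j\le L^2M(n),$$
so (a) follows from Theorem 3.2.

For (b), choose $\ell_0$ with $Q_{\ell_0}\ge1/\gamma$, and put $v_i=\ell_0q_{i\ell_0}$. We check that $v$ is a profile. It is nonincreasing, and it is positive because $M$ is unbounded.

By regularity, there is $\alpha\in(0,1)$ with $m(n)\ge\alpha M(n)$ for all $n$. Then
$$M(n+1)-M(n)=\frac{M(n)-m(n)}n\le\frac{1-\alpha}n\,M(n),$$
so $M(n)=O(n^{1-\alpha})$. Since $v_i\le\ell_0q_i$, the upper bound in (5) follows.

For the lower bound, note that $jq_j\le2iv_i$ whenever $i\ell_0\le j<(i+1)\ell_0$. Hence
$$V(n)\ge\frac{m(n)-m(\ell_0)}{2\ell_0W}.$$
By regularity and the hypothesis of (b), this is at least a positive multiple of $\log n$ for large $n$. Decreasing the constant covers the remaining $n$. If instead we assume $\liminf i^2w_i>0$, we take the profile $v_i=c'i^{-2}$, with $c'>0$ small enough that $v_i\le\ell_0q_{i\ell_0}$ for all $i$.

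Given $\delta>0$, take $K=K_0$ from Theorem 4.5, and let $\ell=L\ell_0$. Then
$$Q^{(L)}_\ell=Q_{\ell_0},\qquad\ell\,q^{(L)}_{i\ell}=\ell_0q_{i\ell_0}\ge v_i,\qquad Q^{(L)}_{2K}\le2K_0/L.$$
Thus (6) holds for all $L\ge2K_0^2$, and coexistence has probability at least $1-\delta$. $\square$

For the weights $\lceil i/L\rceil^{-s}$, case (a) holds when $s>2$, and case (b) holds when $1<s\le2$. The criterion also separates weights within a logarithmic factor of each other: $1/(i^2\log(i+1))$ falls under (a), although its first moment is infinite.

Stretching cannot be omitted from (b). For pairs with $0.68\le p<1$, the weights $\lceil i/L\rceil^{-2}$ tip almost surely at $L=1$, by Theorem 3.2, and rarely when $L$ is large. Sufficiently heavy power laws, however, need no stretching.

**Corollary 5.2.** *Let $k\ge2$ and $0<p<1$, and fix a history with $N>k$. For the summable weights $w_i=i^{-s}$, the probability of coexistence tends to 1 as $s\downarrow1$.*

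*Proof.* Write $s=1+z$ with $0<z\le1$. Integral comparison gives $1/z\le W\le2/z$ and $1-Q_\ell\le\ell^{-z}$.

Put $u=1-1/\gamma$ and $\ell=\lceil u^{-1/z}\rceil$, so that $u/2\le\ell^{-z}\le u$. Then $Q_\ell\ge1/\gamma$, and
$$\ell\,q_{i\ell}=\frac{\ell^{-z}i^{-s}}W\ge\frac{uz}{4i^2}.$$
Take the profile $v_i=u/(4i^2)$, which does not depend on $z$, and let $K=\lceil z^{-2}\rceil$. The last two conditions of (6) hold. As $z\to0$, we have $K\to\infty$ and $Q_{2K}\le z(1+\log(2K))\to0$. So for each $\delta>0$, Theorem 4.5 applies to all sufficiently small $z$. $\square$

## 6 RELATED WORK

The closest work is that of Benson, Kumar, and Tomkins [3], who introduced the CRU model. Their analysis extends a tipping argument for single items by Anderson et al. [2]. The idea of multiplying the probabilities of extending a run comes from these papers, as does the observation that divergent weights make every element recur. Theorem 3.2 confirms that summability makes tipping possible, while Section 5 shows that it does not make tipping certain.

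For single items, Chierichetti, Kumar, and Tomkins [7] proved tipping for power-law weights with exponent greater than 2. Theorem 3.2 includes that case and the exponent 2, and it treats general weights and set sizes. Hammond and Sheffield [9] studied single-item copying from an infinite past. For power-law weights, they showed that ancestral lines all merge when the exponent exceeds $3/2$, and form infinitely many families when it lies between 1 and $3/2$. Their process gives no advantage to rare items, and our coexistence result extends to exponent 2.

Our methods also draw on work in probability. The counter in Theorem 3.2 is a time-dependent version of the "house of cards" chain used for processes with infinite memory by Berbee [4] and by Bressaud, Fernández, and Galves [6]. The condition $\sum_n\pi_n=\infty$ has the form of Berbee's condition. Combining local growth with a block construction is a standard approach to spread-out systems, as in Bramson, Durrett, and Swindle [5].

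Inverse-square decay is the known boundary for long-range percolation on the line [1, 8, 12]. Marchetti, Sidoravicius, and Vares [11] proved that oriented percolation occurs at this boundary, using a multiscale construction with a better constant than ours. Lemma 4.4 is a survival statement of the same kind, formulated for adapted sequences and for general monotone kernels. Percolation criteria based on weighted isoperimetry are given by Hartarsky, Severo, and Teixeira [10]. Our proofs do not use these results.

## 7 DISCUSSION

For fixed set size, summable recency weights guarantee only a positive chance of tipping. For $k\ge2$, $0<p<1$, and regular nonincreasing weights, tipping is almost sure on every time scale exactly when $\liminf M(n)/\log n=0$. Otherwise, a sufficiently stretched memory sustains every possible set with high probability, even though no new elements arrive.

Three questions remain open here. We do not classify every individual weight vector; for instance, our results cover only part of the range $1<s\le2$ for unstretched power laws. We do not know whether regularity can be removed entirely from Theorem 5.1(b). Finally, our converse excludes $k=1$ and $p=1$, where rare elements have no advantage. The results of [9] suggest that the critical exponent in those cases is $3/2$.
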